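\documentclass{elsarticle}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Output feedback boundary control of the sine-Gordon model energy for arbitrary parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how to bring the energy of the equation $z_{tt}-kz_{xx}+\beta\sin z=0$ to a prescribed level when the actuator
and the velocity sensor are at the same end of the interval. A speed-gradient law with a Luenberger-type observer is
known to do this for small $\beta$, provided that the closed loop is well-posed and that its energy never vanishes. We
prove both properties for nonzero initial states and locally Lipschitz feedback gains of modulus less than $1/\sqrt k$,
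and show that each can fail beyond this bound. With a suitable observer gain, the admissible range is enlarged to
$\beta<\pi^2k/4$. We then design a finite-time observer, based on a probing stage of length $2/\sqrt k$, with which the
same law solves the problem for all $k,\beta>0$ and all initial states of finite energy. The probing may cause a large
overshoot, but the convergence is uniform over all initial states. A positive level is approached exponentially, or
reached in a fixed time, for suitable choices of the feedback.
\end{abstract}

\begin{keyword}
boundary control \sep energy control \sep speed-gradient \sep sine-Gordon equation \sep finite-time observer
\MSC[2020] 93C20 \sep 35L71 \sep 93B53
\end{keyword}

\end{frontmatter}

\section{Introduction}

The subject of this paper is the excitation of oscillations with a given energy in a nonlinear distributed system.
In contrast to stabilization, the target is a whole level set of the Hamiltonian, and the controller may have to supply
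energy as well as remove it. In finite dimensions such problems are solved by the speed-gradient method \cite{FP98}.
The sine-Gordon equation is a basic test case for extending the method to waves.

Boundary stabilization of this equation was studied in \cite{Kobayashi04}. Boundary energy control and energy tracking
were considered in \cite{DFA16,DFA18KG,DF18}, where the current energy is available to the controller. In particular, a
nonsmooth law that reaches a nonzero level in finite time was proposed in \cite{DFA18KG}. Orlov, Fradkov and Andrievsky
\cite{OFA18,OFA20} use actuators, and in the output feedback case also sensors, placed inside the domain.

The closest work is that of Dolgopolik, Fradkov and Andrievsky \cite{DFA}, who measure only the boundary velocity. They
combine the speed-gradient law with a Luenberger-type observer, analysed earlier by Fridman and Terushkin \cite{FT16}.
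Their main result \cite[Theorem~3]{DFA} gives convergence of the energy, without a rate, under three hypotheses:
\begin{enumerate}
\item[(i)] the closed loop is well-posed, which is posed as an open problem in \cite[Remark~4]{DFA};
\item[(ii)] the energy of the plant never vanishes, which is expected in \cite[Remark~6]{DFA} to hold automatically;
\item[(iii)] the parameters satisfy inequalities that force $\beta<\min\{1,\pi^2k/(\pi^2+8)\}$.
\end{enumerate}

We first study the same closed loop. We prove (i) when the feedback gain is a locally Lipschitz function of the energy
estimate and is greater than $-1/\sqrt k$. We prove (ii), for nonzero initial states, when the gain is less than
$1/\sqrt k$. Both constants are sharp in the class of finite energy solutions. In particular, the controller of
\cite{DFA} \emph{can} bring the plant to rest in finite time. We replace (iii) by one strictly weaker inequality, which
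reads $\beta<\pi^2k/4$ for the observer gain $1/\sqrt k$. We also obtain an exponential rate when the desired level is
positive and the feedback gain crosses zero with positive slope.

We then remove the restriction on $\beta$ altogether. For large $\beta$ no observer can recover the energy for every
input, so the controller has to make the plant observable. Ours sends a constant wave into the domain for a time
$2/\sqrt k$. During this stage $\sin z$ oscillates rapidly whatever the initial state is, and the state is recovered
exactly from a scalar fixed point equation. After that the speed-gradient law achieves the goal for all $k,\beta>0$,
with no upper bound on its gain, and uniformly over all initial states.

Several of our tools are classical. Boundary feedback is written as a relation between Riemann invariants, as in
\cite{CMM21}. The Luenberger-type observer is treated by the small-gain method \cite{Zames66} and Datko's argument
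\cite{Datko70}. Exchanging the roles of $t$ and $x$ is standard in one-dimensional control problems
\cite{Zuazua93,Li10}, and Strecker, Aamo and Cantoni \cite{SA17,SAC21} construct finite-time observers for semilinear
hyperbolic systems by propagating complete boundary data into the domain. Here the boundary data are incomplete, because
the nonlinearity depends on the displacement, which is not measured. Our way of finding it is akin to the use of dither
\cite{ZS76}.

Section~\ref{S2} states the problem and defines solutions. The two controllers are described in Section~\ref{S3} and
analysed in Sections~\ref{S4} and~\ref{S5}.

\section{Problem Formulation}\label{S2}

The plant is
\begin{gather}
 z_{tt}-kz_{xx}+\beta\sin z=0,\quad t\ge0,\quad x\in(0,1), \label{plant}\\
 z(t,0)=0,\quad z_x(t,1)=u(t),\quad y(t)=z_t(t,1), \label{bc}
\end{gather}
with parameters $k,\beta>0$, input $u$ and output $y$. Its state $(z,z_t)$ belongs to the energy space
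$X=\{(z^0,z^1)\in W^1_2(0,1)\times L_2(0,1)\mid z^0(0)=0\}$, and its energy is
$$
 H(z)=\int_0^1\Big(\frac{z_t^2}{2}+k\frac{z_x^2}{2}+\beta(1-\cos z)\Big)dx .
$$
We write $H(t)=H(z(t))$ and $\mu=\beta/k$. Given $H^*\ge0$, we seek a causal output feedback such that
\begin{equation}\label{goal}
 H(t)\to H^*\quad\text{as } t\to+\infty .
\end{equation}

Taking $\sqrt k\,t$ as the new time replaces $k,\beta,y,H,H^*$ by $1,\mu,y/\sqrt k,H/k,H^*/k$. Theorems are stated for
general $k$. \emph{In all proofs and auxiliary constructions we put $k=1$.} The letter $C$ denotes positive constants.

Extend $z$ to $x\in[-1,1]$ as an odd function, and let $W=z_t+z_x$. Then
$$
 z(t,x)=\frac12\int_{-x}^xW(t,s)\,ds,\qquad
 H=\frac14\|W\|^2_{L_2(-1,1)}+\beta\int_0^1(1-\cos z)\,dx .
$$
This identifies $X$ with $L_2(-1,1)$ and turns \eqref{plant} into $W_t-W_x=-\beta\sin z$. The \emph{incoming} and
\emph{outgoing waves} are
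\begin{equation}\label{waves}
 p(t)=W(t,1)=y(t)+u(t),\qquad q(t)=-W(t,-1)=y(t)-u(t).
\end{equation}
By a \emph{solution} we mean a finite energy solution: $W$ is continuous in $t$ with values in $L_2(-1,1)$, the function
$p$ is locally square integrable, and
\begin{equation}\label{mild}
 W(t,x)=\begin{cases}
 W(0,x+t)-\beta\int_0^t\sin z(s,x+t-s)\,ds, & x+t<1,\\[2pt]
 p(x+t-1)-\beta\int_{x+t-1}^t\sin z(s,x+t-s)\,ds, & x+t>1.
 \end{cases}
\end{equation}
At $x=-1$ this formula defines $q$, and \eqref{waves} then defines $u$ and $y$. Feedback relations are required to hold
for almost all $t$. Strong solutions are solutions in this sense.

We recall some standard properties. The nonlinearity is globally Lipschitz in $L_2(-1,1)$, so any $W(0)$ and $p$
determine a unique solution. It satisfies $\frac{d}{dt}z(t,1)=y$, its energy is locally absolutely continuous, and
\begin{equation}\label{balance}
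 \dot H=uy=\tfrac14(p^2-q^2).
\end{equation}
The reversed function $z(T-t,x)$ is a solution with incoming wave $-q(T-t)$ and outgoing wave $-p(T-t)$. For $t\le2$,
formula \eqref{mild} gives
\begin{equation}\label{out}
 q(t)=-W(0,t-1)+K(t),\qquad K(t)=\beta\int_0^t\sin z(s,t-1-s)\,ds,
\end{equation}
so that $|K|\le2\beta$. If $\Delta$ denotes the difference between two solutions, then by Gronwall's inequality
\begin{equation}\label{lip}
 \|\Delta W(t)\|_{L_2}+|\Delta K(t)|\le C\big(\|\Delta W(0)\|_{L_2}+\|\Delta p\|_{L_2(0,t)}\big),\quad t\le2 .
\end{equation}

\section{Speed-Gradient Control Law and Two Observers}\label{S3}

As in \cite{DFA}, the control law is
\begin{equation}\label{law}
 u(t)=-\gamma\,\psi\big(\widehat H(t)-H^*\big)\,y(t),
\end{equation}
where $\widehat H$ is an estimate of the energy. Throughout the paper $\gamma>0$, the function
$\psi\colon\mathbb R\to\mathbb R$ is continuous, and $s\psi(s)>0$ for $s\ne0$. The change of time above replaces
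$\gamma\psi(s)$ by $\gamma\sqrt k\,\psi(ks)$. For $k=1$ we write
$$
 g(h)=\gamma\psi(h-H^*),\qquad a(t)=g(\widehat H(t)).
$$
Then $u=-ay$ and $\dot H=-ay^2$, and \eqref{law} is equivalent to
\begin{equation}\label{reflect}
 (1+a)p=(1-a)q .
\end{equation}

\subsection{Luenberger Type Observer}

The estimate used in \cite{DFA} is $\widehat H(t)=H(\widehat z(t))$, where
\begin{equation}\label{obs}
 \begin{gathered}
 \widehat z_{tt}-k\widehat z_{xx}+\beta\sin\widehat z=0,\\
 \widehat z(t,0)=0,\quad \widehat z_x(t,1)=u(t)+\alpha\big(y(t)-\widehat z_t(t,1)\big),
 \end{gathered}
\end{equation}
with a gain $\alpha>0$ and any initial state in $X$. The change of time replaces $\alpha$ by $\alpha\sqrt k$. Quantities
related to $\widehat z$ carry a hat. For $k=1$ the last condition in \eqref{obs} reads
\begin{equation}\label{obsreflect}
 p-\widehat p=r(q-\widehat q),\qquad r=\frac{1-\alpha}{1+\alpha}\in(-1,1).
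\end{equation}

\subsection{Finite-Time Observer}\label{S32}

Put $\xi=t+x-1$ and $\eta=t-x+1$. For $0<T\le2$, the set $D_T=\{0\le\xi\le\eta\le T\}$ is a triangle with base
$[0,T]\times\{1\}$ and apex $(t,x)=(T/2,1-T/2)$. Given $p,q\in L_2(0,T)$ and $c\in\mathbb R$, consider in $D_T$ the
Volterra equation
\begin{equation}\label{side}
 w(\xi,\eta)=c+\frac12\int_0^\xi p\,ds+\frac12\int_0^\eta q\,ds
 +\frac\beta4\int_\xi^\eta\!\!\int_\xi^{\eta'}\sin w(\xi',\eta')\,d\xi'd\eta' .
\end{equation}
Picard iteration gives a unique continuous solution $w=w^c$. Suppose that for two sets of data the sums of the first
three terms differ by at most $\varepsilon$. Then $n(s)=\max_{\eta-\xi=2s}|\Delta w|$ satisfies
$n(s)\le\varepsilon+\beta\int_0^s(s-s')n(s')\,ds'$, and hence
\begin{equation}\label{sidelip}
 |\Delta w|\le\varepsilon\cosh\sqrt\beta\quad\text{in }D_T .
\end{equation}
Equation \eqref{side} is equivalent to $w(0,0)=c$ together with
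\begin{equation}\label{sideder}
 2w_\xi=p(\xi)-\frac\beta2\int_\xi^\eta\sin w(\xi,\eta')\,d\eta',\qquad
 2w_\eta=q(\eta)+\frac\beta2\int_\xi^\eta\sin w(\xi',\eta)\,d\xi' .
\end{equation}
Since $2\partial_\xi=\partial_t+\partial_x$ and $2\partial_\eta=\partial_t-\partial_x$, these relations are
\eqref{plant} integrated along the characteristics. Thus a solution $z$ with waves $p,q$ coincides in $D_T$ with $w^c$
for $c=z(0,1)$.

We shall also use a converse. Let $T<2$, let $w$ solve \eqref{side}, and take any state in $X$ that agrees on
$[1-T/2,1]$ with the state of $w$ at time $T/2$. Solve \eqref{plant} from $T/2$ forward with incoming wave $p$ and
backward with outgoing wave $q$. By the finite speed of propagation, the result is a solution on $[0,T]$ that equals $w$
in $D_T$, so its waves are $p$ and $q$. We call it an \emph{extension} of $w$.

The second controller has a parameter $M>0$. Let $T_0=2/\sqrt k$.
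\begin{enumerate}
\item On $[0,T_0]$ apply the following control, which for $k=1$ means $p\equiv M$:
\begin{equation}\label{probe}
 u(t)=M-y(t)/\sqrt k .
\end{equation}
\item Using the recorded waves (in the time scale with $k=1$), solve the scalar equation
\begin{equation}\label{residual}
 R(c):=w^c(0,2)=0,
\end{equation}
which expresses the condition $z=0$ at the apex of $D_2$. The restrictions of $w^c$ and of \eqref{sideder} to
$\xi+\eta=2$ give a state at time $T_0/2$. Let $H_1$ be its energy.
\item For $t>T_0$ apply \eqref{law} with
\begin{equation}\label{integrator}
 \widehat H(t)=H_1+k\int_{T_0/2}^tu(s)y(s)\,ds .
\end{equation}
\end{enumerate}

\begin{remark}
If $\beta\ge\pi^2k$, no observer can estimate the energy for every input. Indeed, let $k=1$, and let $Z_\sigma$ solve
$Z''=\beta\sin Z$, $Z(0)=0$, $Z'(0)=\sigma\ge0$. Then $Z_\sigma'=(\sigma^2+4\beta\sin^2(Z_\sigma/2))^{1/2}$, so
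$Z_\sigma(1)$ increases strictly from $0$ to $\infty$ with $\sigma$. Put $U(\sigma)=Z_\sigma'(1)$, and define
$\sigma_1<\sigma_2$ by $Z_{\sigma_j}(1)=j\pi$. We have $U(0)=0$, $U(\sigma_1)>2\sqrt\beta\ge2\pi$ and
$U(\sigma_2)=\sigma_2\le2\pi$. Hence $U(\sigma_0)=U(\sigma_2)$ for some $\sigma_0<\sigma_1$. The equilibria
$Z_{\sigma_0}$ and $Z_{\sigma_2}$ have the same input and zero output. Their energies differ, because
$\frac{d}{d\sigma}H(Z_\sigma)=U(\sigma)\frac{d}{d\sigma}Z_\sigma(1)$.
\end{remark}

\section{Properties of the System with the Luenberger Type Observer}\label{S4}

In this section the closed-loop system is that of \cite{DFA}, namely \eqref{plant}, \eqref{bc}, \eqref{law},
\eqref{obs} with $\widehat H=H(\widehat z)$.

\subsection{Exponential Decay of the Estimation Error}

Let $e=z-\widehat z$ and $E(t)=\frac12\int_0^1(e_t^2+ke_x^2)\,dx$.

\begin{assumption}\label{A}
With $m=\max\{\alpha\sqrt k,\,1/(\alpha\sqrt k)\}$, one has
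$$
 \big(4+\pi(m-1)\big)\beta<\pi^2k .
$$
\end{assumption}

\begin{theorem}\label{T1}
Under Assumption~\ref{A} there exist $C,\delta>0$, depending only on $k,\beta,\alpha$, such that for any input every
solution of \eqref{plant}, \eqref{bc}, \eqref{obs} satisfies $E(t)\le CE(0)\exp(-\delta t)$ on its interval of
existence.
\end{theorem}

\begin{proof}
The error solves the linear problem
$$
 e_{tt}-e_{xx}=f,\qquad e(t,0)=0,\qquad e_x(t,1)=-\alpha e_t(t,1),
$$
where $|f|\le\beta|e|$. By \eqref{obsreflect}, the semigroup of this problem multiplies the state by $-r$ in time $2$,
so it is exponentially stable. Its transfer function from $f$ to $e$ at a real frequency $\omega\ne0$ is the solution
operator of
$$
 -\varphi''-\omega^2\varphi=F,\qquad \varphi(0)=0,\qquad \varphi'(1)=-i\omega\alpha\varphi(1).
$$
Put $r_\omega=r\exp(-2i\omega)$. The function $\exp(-i\omega x)+r_\omega\exp(i\omega x)$ satisfies the condition at
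$x=1$, and therefore the Green function is
$$
 \frac{\sin(\omega\min\{x,x'\})}{\omega}\exp(-i\omega\max\{x,x'\})
 +\frac{2ir_\omega}{1+r_\omega}\,\frac{\sin\omega x\,\sin\omega x'}{\omega}.
$$
The first term is bounded in modulus by $\min\{x,x'\}$. This is the kernel of the inverse of $-d^2/dx^2$ with
conditions $\varphi(0)=\varphi'(1)=0$, whose norm in $L_2(0,1)$ is $4/\pi^2$. The second term has rank one. With
$s=2|\omega|$, its norm is at most
$$
 \frac{2|r|}{1-|r|}\,\frac1{|\omega|}\int_0^1\sin^2\omega x\,dx=(m-1)\frac{s-\sin s}{s^2}\le\frac{m-1}{\pi}.
$$
Here we used $\sin s\ge s(\pi-s)/\pi$ for $s\ge0$. On $[0,\pi/2]$ this follows by integrating $\cos s\ge1-2s/\pi$, on
$[\pi/2,\pi]$ by symmetry, and for $s\ge\pi$ from $\sin s\ge\pi-s$.

So the transfer function is bounded by $\Gamma=4/\pi^2+(m-1)/\pi$, and Assumption~\ref{A} says that $\beta\Gamma<1$.
Let $\|\cdot\|_T$ be the norm in $L_2((0,T)\times(0,1))$. Extending $f$ by zero for $t>T$ and using Plancherel's theorem,
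we get
$$
 \|e\|_T\le C\sqrt{E(0)}+\Gamma\|f\|_T\le C\sqrt{E(0)}+\beta\Gamma\|e\|_T .
$$
Hence $\|f\|_T\le C\sqrt{E(0)}$. Duhamel's formula now gives $E(T)+\int_0^TE\,dt\le C_1E(0)$, with $C_1$ independent of
$T$. The same estimate holds from any initial time. Therefore $TE(T)\le C_1\int_0^TE\,dt\le C_1^2E(0)$, and $E$ is at
least halved over every interval of length $2C_1^2$.
\end{proof}

\begin{remark}\label{Rcompare}
Assumption~\ref{A} is strictly weaker than the conditions on $k,\beta,\alpha$ in \cite{DFA}. Those conditions provide
$\varepsilon$ with
$$
 \varepsilon>\beta,\qquad \varepsilon>\frac{4\beta}{\pi^2k-(\pi^2+4)\beta}>0,\qquad
 \varepsilon(1+k\alpha^2)\le2k\alpha .
$$
The first two inequalities give $\varepsilon^2>4\beta^2/(\pi^2(k-\beta))$, and the third gives
$\varepsilon<2\sqrt k/m$. Thus $m\mu/\pi<\sqrt{1-\mu}\le1-\mu/2$, that is, $(\pi m+\pi^2/2)\beta<\pi^2k$. It remains to
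note that $4-\pi<\pi^2/2$.

For $\alpha=1/\sqrt k$ our condition is $\beta<\pi^2k/4$. No test that uses only the Lipschitz constant of the
nonlinearity, such as those of \cite{DFA,FT16}, can give more. Indeed, with $-(\pi^2k/4)z$ in place of $\beta\sin z$,
the function $\sin(\pi x/2)$ is a solution with $u=y=0$.
\end{remark}

\subsection{Global Well-Posedness of the Closed-Loop System}

The next result needs no relation between $k$, $\beta$ and $\alpha$.

\begin{theorem}\label{T2}
Suppose that $\gamma\sqrt k\,\psi(s)>-1$ for $s\in[-H^*,0]$. Then for any initial states of the plant and the observer
in $X$ the closed-loop system has a solution on $[0,+\infty)$. If $\psi$ is locally Lipschitz, then on each interval
$[0,T]$ the solution is unique and depends continuously on the initial states.
\end{theorem}

\begin{proof}
We use only that $g$ is continuous on $[0,+\infty)$ and has infimum greater than $-1$ there. Put $g(h)=g(0)$ for $h<0$.
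Then $\rho=(1-g)/(1+g)$ is bounded and continuous on $\mathbb R$. It is enough to work on $[0,2]$, because the argument
can be repeated.

Let $S$ be the closed convex set of all $(\sigma,\widehat\sigma,h)\in C[0,2]^3$ with
$|\sigma|,|\widehat\sigma|\le2\beta$. For such a triple define
\begin{equation}\label{fix}
 \begin{aligned}
 q&=-W(0,t-1)+\sigma, &\qquad p&=\rho(h)q,\\
 \widehat q&=-\widehat W(0,t-1)+\widehat\sigma, & \widehat p&=p-r(q-\widehat q).
 \end{aligned}
\end{equation}
Let $z,\widehat z$ be the solutions with the given initial states and incoming waves $p,\widehat p$, and let
$K,\widehat K$ be the integrals in \eqref{out}. Define $\Phi\colon S\to S$ by
$$
 \Phi(\sigma,\widehat\sigma,h)=\Big(K,\ \widehat K,\ \widehat H(0)+\frac14\int_0^t(\widehat p^{\,2}-\widehat q^{\,2})\,ds\Big).
$$
The four functions in \eqref{fix} are bounded in modulus by $Cb(t)$, where
$$
 b(t)=1+|W(0,t-1)|+|\widehat W(0,t-1)|\in L_2(0,2)
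$$
and $C$ does not depend on the triple. By dominated convergence and \eqref{lip}, the map $\Phi$ is continuous.

The third components of $\Phi(S)$ are bounded and equicontinuous, since their derivatives are dominated by $Cb^2$. By
\eqref{lip}, the states of $z$ and $\widehat z$ stay in a fixed ball of $X$. Thus $z$ and $\widehat z$ are uniformly
bounded in $W^1_2$ and uniformly Lipschitz in $t$ with values in $L_2$, and so they are uniformly H\"older continuous in
$(t,x)$. Hence $K$ and $\widehat K$ are equicontinuous too, and $\Phi(S)$ is relatively compact. Schauder's theorem
gives a fixed point. For it, $q$ and $\widehat q$ are the outgoing waves by \eqref{out}, and $h=\widehat H$ by
\eqref{balance}. So \eqref{fix} gives \eqref{reflect} and \eqref{obsreflect}, and we have a solution.

Now let $g$ be locally Lipschitz. Consider two solutions on $[0,T]$, $T\le2$, whose initial states lie in a fixed ball
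and are at distance $\varepsilon$. Both satisfy \eqref{fix} with $(\sigma,\widehat\sigma,h)=(K,\widehat K,\widehat H)$,
and the values of $\widehat H$ lie in a fixed bounded set. Let $b$ be the sum of the two majorants, and put
$\theta=|\Delta K|+|\Delta\widehat K|+|\Delta\widehat H|$. Then
$$
 |\Delta p|+|\Delta q|+|\Delta\widehat p|+|\Delta\widehat q|
 \le C\big(b\theta+|\Delta W(0,t-1)|+|\Delta\widehat W(0,t-1)|\big).
$$
Estimate $\Delta K$ and $\Delta\widehat K$ by \eqref{lip}, and $\Delta\widehat H$ by \eqref{balance} and the
Cauchy--Schwarz inequality. This gives
$$
 \theta(t)^2\le C\varepsilon^2+C\int_0^tb(s)^2\theta(s)^2\,ds .
$$
Since $b^2$ is integrable, $\theta\le C\varepsilon$. By \eqref{lip} the two solutions stay within $C\varepsilon$ of each
other.
\end{proof}

\subsection{Performance of the Control System}

The multiplier estimate in \cite{DFA} needs $\beta<\pi^2k/4$. We use instead an observability inequality that holds for
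all $\beta$, and which will also serve in Section~\ref{S5}.

\begin{lemma}\label{L}
Let $k=1$. There exists $C_0>0$, depending only on $\beta$, such that every solution of \eqref{plant}, \eqref{bc} on
$[t,t+2]$ satisfies
$$
 H(t+1)\le C_0\int_t^{t+2}(u^2+y^2)\,ds .
$$
\end{lemma}

\begin{proof}
Take $t=0$ and denote the integral by $N^2$. Let $c=z(0,1)$, and let $Z(x)$ solve
$$
 Z''=\beta\sin Z,\qquad Z(1)=c,\qquad Z'(1)=0 .
$$
In $D_2$ both $z$ and $Z$ satisfy \eqref{side} with the same $c$, the latter with $p=q=0$. By \eqref{sidelip},
$|z-Z|\le CN$ in $D_2$. Evaluating this at the apex, and using \eqref{sideder} on the line $\xi+\eta=2$, we obtain
$$
 |Z(0)|+\|z_t(1,\cdot)\|_{L_2}+\|z_x(1,\cdot)-Z'\|_{L_2}\le CN .
$$
The function $Z'^2/2+\beta\cos Z$ is constant, so
$$
 Z'(0)^2=2\beta\big(\cos c-\cos Z(0)\big)\le2\beta\big(1-\cos Z(0)\big)\le\beta Z(0)^2 .
$$
Since $|Z''|\le\beta|Z|$, Gronwall's inequality gives $|Z|+|Z'|\le CN$ on $[0,1]$. Therefore the $L_2$ norms of $z$,
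$z_t$ and $z_x$ at time $1$ are at most $CN$. Finally, $1-\cos z\le z^2/2$.
\end{proof}

\begin{theorem}\label{T3}
Let Assumption~\ref{A} hold, let $H^*\ge0$ and $\gamma>0$, and consider any solution of the closed-loop system on
$[0,+\infty)$.
\begin{enumerate}
\item[(a)] Either $H(t)\to H^*$, or $H(t)=0$ for all sufficiently large $t$.
\item[(b)] If $H(0)>0$ and $\gamma\sqrt k\,\psi(s)<1$ for all $s>0$, then $H(t)>0$ for all $t$, and $H(t)\to H^*$.
\item[(c)] If $H(t)\to H^*>0$ and $\liminf_{s\to0}\psi(s)/s>0$, then $|H(t)-H^*|\le C\exp(-\nu t)$ for some
$C,\nu>0$, which may depend on the solution.
\end{enumerate}
The positivity of $H$ in (b) holds without Assumption~\ref{A}.
\end{theorem}

\begin{proof}
The number $\sqrt{2H(z)}$ is the $L_2$ norm of $(z_t,z_x,2\sqrt\beta\sin(z/2))$. By the triangle inequality and
Theorem~\ref{T1}, for some $\varepsilon_0>0$,
$$
 \Big|\sqrt{H(t)}-\sqrt{\widehat H(t)}\Big|\le\varepsilon(t):=\varepsilon_0\exp(-\delta t/2).
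$$
Put $d(t)=|\sqrt{H(t)}-\sqrt{H^*}|$. On any interval where $d>\varepsilon$, the functions $H-H^*$, $\widehat H-H^*$ and
$a$ have the same constant sign. Since $\dot H=-ay^2$, the function $d$ does not increase there. As $\varepsilon$
decreases, it follows that
\begin{equation}\label{mono}
 d(t)\le\max\{d(s),\varepsilon(s)\},\qquad t\ge s\ge0 .
\end{equation}

(a) Suppose that $d$ does not tend to zero. By \eqref{mono}, $\liminf d>0$. So for large $t$ we have $d>\varepsilon$,
and $H$ moves monotonically towards $H^*$ with a limit $H_\infty\ne H^*$. Then $a(t)\to g(H_\infty)\ne0$. The identity
$\dot H=-ay^2$ shows that $y$, and hence $u$, belongs to $L_2(0,+\infty)$. By Lemma~\ref{L}, $H_\infty=0$. Thus $H^*>0$,
and for large $t$ the nonnegative function $H$ is nondecreasing with limit zero. So it vanishes for large $t$.

(b) Suppose that $T>0$ is the first zero of $H$. The continuous function $a$ is less than $1$, so \eqref{reflect} gives
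$|q|\le C|p|$ on $[0,T]$. The reversed solution $z(T-t,x)$ starts from zero, and its waves satisfy
$|\widetilde p|\le C|\widetilde q|$. Comparing it with the zero solution by \eqref{out} and \eqref{lip}, we get
$$
 |\widetilde p(t)|^2\le C|\widetilde q(t)|^2\le C\int_0^t|\widetilde p(s)|^2\,ds,\qquad t\le\min\{T,2\}.
$$
Hence $\widetilde p=0$ on this interval, and $z$ vanishes for some time before $T$. This contradiction shows that $H>0$
everywhere, and (a) applies.

(c) Let $t$ be large, so that $H$ and $\widehat H$ are close to $H^*$ from then on. Suppose that
$d(t+2)>\frac32\varepsilon(t)$. By \eqref{mono}, $d(s)\ge d(t+2)$ for $s\in[t,t+2]$. On this interval, therefore,
$d>\varepsilon$ and $|\widehat H^{1/2}-\sqrt{H^*}|\ge d(t+2)/3$, whence $|a|\ge c_1d(t+2)$. Since $a$ is bounded,
Lemma~\ref{L} gives $\int_t^{t+2}y^2\,ds\ge c_2$. Here and below $c_j>0$ do not depend on $t$. Consequently,
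$$
 d(t)-d(t+2)\ge c_3|H(t)-H(t+2)|=c_3\int_t^{t+2}|a|y^2\,ds\ge c_4\,d(t+2).
$$
Thus, whether or not $d(t+2)>\frac32\varepsilon(t)$, the function $N=\max\{d,2\varepsilon\}$ satisfies
$$
 N(t+2)\le\max\Big\{\frac34,\ \frac1{1+c_4},\ \exp(-\delta)\Big\}N(t)
$$
for all large $t$. So $d$ decays exponentially.
\end{proof}

Inequality \eqref{mono} holds on any interval of existence, so the energies cannot blow up. In view of
Remark~\ref{Rcompare}, part (a) therefore contains \cite[Theorem~3]{DFA}. Combining Theorems~\ref{T2} and~\ref{T3}, we
get a statement with no hypotheses on the solution.

\begin{corollary}
Let Assumption~\ref{A} hold, let $\psi$ be locally Lipschitz, and let $\gamma\sqrt k\,|\psi(s)|<1$ for all $s$. Then for
every $H^*\ge0$ and all initial states in $X$ with $H(0)>0$, the closed-loop system has a unique global solution, and
\eqref{goal} holds. The convergence is exponential if $H^*>0$ and $\liminf_{s\to0}\psi(s)/s>0$.
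\end{corollary}

For example, whenever $\beta<\pi^2k/4$ one can take $\alpha=\gamma=1/\sqrt k$ and $\psi=\tanh$.

\subsection{Sharpness of the Bounds on the Gain}

The linear wave equation with an absorbing boundary has solutions that disappear in finite time \cite{Majda75}. The
same can happen in the present nonlinear loop.

\begin{theorem}\label{T4}
Let $k,\beta,\alpha,\gamma>0$ and $H^*>0$. Suppose that $\psi$ is continuously differentiable near a point $s_0>-H^*$,
and that $\psi'(s_0)>0$.
\begin{enumerate}
\item[(a)] If $\gamma\sqrt k\,\psi(s_0)=1$, then the closed-loop system has a solution on $[0,+\infty)$ with $H(0)>0$
and $H(t)=0$ for all large $t$. In particular, \eqref{goal} fails.
\item[(b)] If $\gamma\sqrt k\,\psi(s_0)=-1$, then on some interval $[0,T]$ the closed-loop system has two different
solutions with the same initial states.
\end{enumerate}
\end{theorem}

\begin{proof}
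We first choose the motion of the plant, and then find an observer motion that generates the required gain. Let $T>0$
be small, with $T\le1$ and $\beta T\le1$. Let $\zeta$ be the solution with zero initial state and incoming wave $1$. Let
$q$ be its outgoing wave and $w$ its restriction to $D_T$. By the finite speed of propagation $w(0,\eta)=0$, so
\eqref{sideder} gives
$$
 q(\eta)=-\frac\beta2\int_0^\eta\sin w(\xi',\eta)\,d\xi',\qquad
 w_\eta=-\frac\beta4\int_0^\xi\sin w(\xi',\eta)\,d\xi',\qquad \frac14\le w_\xi\le1 .
$$
Hence $w$ and $q$ are continuously differentiable, $\xi/4\le w\le\xi$, and $|w_\eta|\le\beta\xi^2/8$. For small $T$,
$$
 \dot q(t)=-\frac\beta2\Big(\sin w(t,t)+\int_0^t(w_\eta\cos w)(\xi,t)\,d\xi\Big)
 \le-\frac\beta2\Big(\sin\frac t4-\frac{\beta t^3}{24}\Big)\le0 .
$$
Thus $\zeta_x(t,1)=-a_0(t)\zeta_t(t,1)$, where $a_0=(q-1)/(q+1)$ is nonincreasing and $a_0(0)=-1$. Also
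$\zeta(T,1)\ge T/4>0$.

In case (a) put $z(t,x)=\zeta(T-t,x)$ and $a(t)=-a_0(T-t)$. In case (b) put $z=\zeta$ and $a=a_0$. In both cases
$u=-ay$, and $a$ is nonincreasing and close to $g(h_0)$, where $h_0=H^*+s_0>0$. Using the local inverse of $g$, define
$h(t)=g^{-1}(a(t))$. Then $\dot h\le0$. As $T\to0$, the functions $u,y,\dot h$ stay bounded and $h\to h_0$ uniformly.

Since $\dot h\le0$, the equation
$$
 \alpha\widehat y^{\,2}-(u+\alpha y)\widehat y+\dot h=0
$$
has real roots. Let $\widehat y(t)$ be the larger one, and put $\widehat u=u+\alpha(y-\widehat y)$. Then
$\widehat u\,\widehat y=\dot h$. Solve \eqref{side} with $c=0$ and waves $\widehat y\pm\widehat u$. The solution is
$O(T)$ and has bounded derivatives, so its energy on $[1-T/2,1]$ at time $T/2$ is $O(T)$. Continue this state to
$[0,1-T/2]$ with a linear displacement vanishing at $x=0$ and a constant velocity. For small $T$ the constant can be
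chosen so that the total energy is $h(T/2)$. Let $\widehat z$ be the corresponding extension (Section~\ref{S32}). It
satisfies \eqref{obs}, and $H(\widehat z(t))=h(t)$ by \eqref{balance}. So $(z,\widehat z)$ solves the closed-loop system
on $[0,T]$.

Finally, from any observer state there is a global closed-loop solution with $z\equiv0$. To obtain it, apply the proof
of Theorem~\ref{T2} with $g\equiv0$ and the plant at rest. Then $p=q=K$, so $z\equiv0$ by \eqref{lip} and Gronwall's
inequality, and \eqref{law} holds for every $\psi$ because $u=y=0$. In case (a) we attach this solution at time $T$. In
case (b) it is a second solution starting at time $0$.
\end{proof}

\section{Properties of the System with the Finite-Time Observer}\label{S5}

From now on $k,\beta>0$ are arbitrary, and the controller is that of Section~\ref{S32}.

\subsection{Exactness of the Energy Estimate}

\begin{theorem}\label{T5}
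Let $M\ge\mu(\mu+6)$. Then for every initial state in $X$, under the control \eqref{probe},
\begin{equation}\label{contr}
 \big|R(c)-R(\widetilde c)-(c-\widetilde c)\big|\le\tfrac12|c-\widetilde c|\qquad\forall c,\widetilde c\in\mathbb R .
\end{equation}
Equation \eqref{residual} has the unique root $c=z(0,1)$, and the iteration $c_{n+1}=c_n-R(c_n)$ converges to it from
any starting point. Moreover, $\widehat H(t)=H(t)$ for all $t\ge T_0$.
\end{theorem}

\begin{proof}
Let $w=w^c$, $\widetilde w=w^{\widetilde c}$ and $N=\max_{D_2}|w-\widetilde w|$. Put $v=w-M\xi/2$ and
$\widetilde v=\widetilde w-M\xi/2$. Since $p\equiv M$, the first formula in \eqref{sideder} gives
$$
 |\widetilde v_\xi|\le\frac\beta4(\eta-\xi),\qquad |v_\xi-\widetilde v_\xi|\le\frac\beta4(\eta-\xi)N .
$$
These bounds do not involve $q$, and so they do not depend on the initial state. The function
$\phi=\exp(iv)-\exp(i\widetilde v)$ satisfies
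$$
 |\phi|\le N,\qquad |\phi_\xi|\le\frac\beta2(\eta-\xi)N,\qquad
 \sin w-\sin\widetilde w=\operatorname{Im}\big(\exp(iM\xi/2)\phi\big).
$$
Integration by parts yields
$$
 \Big|\int_\xi^{\eta'}\exp(iM\xi'/2)\,\phi(\xi',\eta')\,d\xi'\Big|\le\frac2M\Big(2+\frac{\beta\eta'^2}{4}\Big)N .
$$
Subtracting the two equations \eqref{side}, we find that in $D_2$
$$
 |w-\widetilde w-(c-\widetilde c)|\le\frac{\beta N}{2M}\int_0^2\Big(2+\frac{\beta\eta'^2}4\Big)d\eta'
 =\frac{\beta(\beta+6)}{3M}N\le\frac N3 .
$$
Hence $N\le\frac32|c-\widetilde c|$, and \eqref{contr} follows.

So $c\mapsto c-R(c)$ is a contraction, and $R$ has exactly one root. For $c=z(0,1)$ we have $w^c=z$ in $D_2$, and $z$
vanishes at the apex. This value is therefore the root, and $H_1=H(1)$. By \eqref{balance} and \eqref{integrator},
$\widehat H=H$.
\end{proof}

\begin{remark}
The time $T_0$ is minimal. Let $k=1$ and $T<2$, and take any solution on $[0,T]$. Its restriction to $D_T$ has
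extensions of arbitrarily large energy, all with the same $u$ and $y$ on $[0,T]$. So under no causal controller do the
measurements determine the energy before time $T_0$.
\end{remark}

\subsection{Performance of the Control System}

\begin{theorem}\label{T6}
Let $k,\beta,\gamma>0$ and $H^*\ge0$ be arbitrary, and let
$$
 M\ge\max\big\{\mu(\mu+6),\ 2\mu+\sqrt{2H^*/k}\big\},\qquad \overline H=\frac k2(M+2\mu)^2+2\beta .
$$
For every initial state in $X$, including zero, the plant with the controller of Section~\ref{S32} has a solution on
$[0,+\infty)$. It is unique if $\psi$ is locally Lipschitz on $(0,+\infty)$. There exists $\lambda>0$, independent of
the initial state, such that all solutions have the following properties.
\begin{enumerate}
\item[(a)] One has $u\in L_2(0,+\infty)$ and $H^*\le H(t)\le\overline H$ for $t\ge T_0$. Moreover, $H(t)\to H^*$
uniformly over all initial states.
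\item[(b)] If $H^*>0$ and $\psi(s)\ge\kappa s$ on $[0,\overline H]$ for some $\kappa>0$, then
$$
 H(t)-H^*\le\overline H\exp\big(-\kappa\lambda H^*(t-2T_0)\big),\qquad t\ge2T_0 .
$$
\item[(c)] If $H^*>0$ and $I=\int_0^{\overline H}ds/\psi(s)<+\infty$, then $H(t)=H^*$ for all
$t\ge2T_0+I/(\lambda H^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $[0,2]$ the solution is the unique one with $p\equiv M$. By \eqref{mild}, $|W(2,x)-M|\le2\beta$ on $(-1,1)$, whatever
the initial state is. Hence
\begin{equation}\label{H2}
 H^*\le\tfrac12(M-2\beta)^2\le H(2)\le\overline H .
\end{equation}
By Theorem~\ref{T5}, for $t>2$ the control is $u=-g(H)y$, and $\dot H=-g(H)y^2$. So $\dot H\ge0$ when $H\le H^*$, and
$\dot H\le0$ when $H\ge H^*$. In view of \eqref{H2}, along every solution $H$ is nonincreasing for $t\ge2$ and stays in
$[H^*,\overline H]$.

To prove existence, apply the proof of Theorem~\ref{T2} from time $2$ with the nonnegative gain
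$g_+(h)=g(\max\{h,H^*\})$, any $\alpha>0$, and equal states of the plant and the observer. By \eqref{obsreflect},
\eqref{out}, \eqref{lip} and Gronwall's inequality, $\widehat z\equiv z$. Thus $\dot H=-g_+(H)y^2$, so $H\ge H^*$ and
$g_+(H)=g(H)$. This is the required solution.

Conversely, for any solution $z$ the pair $(z,z)$ solves the system of Section~\ref{S4} for $t\ge2$. If $\psi$ is
locally Lipschitz on $(0,+\infty)$, then $g(\max\{h,h_1\})$ is locally Lipschitz for each $h_1>H^*$. By the uniqueness
proof in Theorem~\ref{T2}, two solutions coincide as long as $H>h_1$, and hence until $H$ reaches $H^*$. From then on
$H\equiv H^*$ and $u=0$, and the same uniqueness proof applies with zero gain.

Let $\overline a$ be the maximum of $g$ on $[H^*,\overline H]$. For $t>2$ we have $u^2\le-\overline a\dot H$, so
$u\in L_2(0,+\infty)$. Now let $t\ge4$ and $H(t)>H^*$. The interval $[2,t]$ contains at least $(t-4)/2$ nonoverlapping
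intervals of length $2$. By Lemma~\ref{L} and the monotonicity of $H$, the integral of $y^2$ over each of them is at
least $H(t)/(C_0(1+\overline a^2))$. With $\lambda=\gamma/(2C_0(1+\overline a^2))$ we obtain
\begin{equation}\label{rate}
 \int_{H(t)-H^*}^{\overline H}\frac{ds}{\psi(s)}\ge\int_{H(t)-H^*}^{H(2)-H^*}\frac{ds}{\psi(s)}
 =\gamma\int_2^ty^2\,ds\ge\lambda H(t)(t-4).
\end{equation}
If $H(t)-H^*\ge\varepsilon>0$, this gives $t\le4+(\lambda\varepsilon)^{-1}\int_\varepsilon^{\overline H}ds/\psi(s)$. The
bound does not depend on the solution, which proves (a). In case (b) the left-hand side of \eqref{rate} is at most
$\kappa^{-1}\ln\big(\overline H/(H(t)-H^*)\big)$, and in case (c) it is less than $I$. Since $H(t)\ge H^*$, both claims
follow.
\end{proof}

Part (b) covers the standard choice $\psi(s)=s$. Part (c) covers $\psi(s)=|s|^{\vartheta}\operatorname{sign}s$ with
$0<\vartheta<1$. In both cases the solution is unique for every $\gamma>0$.

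\section{Conclusions}

For the controller of \cite{DFA}, we have replaced the hypotheses of well-posedness (for locally Lipschitz $\psi$) and
of nonvanishing energy by sharp bounds on the feedback gain. Its range of validity extends to $\beta<\pi^2k/4$ when
$\alpha=1/\sqrt k$. With a probing stage and a finite-time observer, the same actuator, sensor and speed-gradient law
solve the energy control problem for all parameters, uniformly over all initial states of finite energy.

The second controller depends on time, and its probing stage leaves the plant with energy of order $kM^2$, which is large
when $\beta/k$ is large. We have not studied measurement noise. We also leave open whether the Luenberger-type loop
itself achieves the goal when $\beta\ge\pi^2k/4$.

\end{document}
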